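# Multi-product newsvendor games: sharp limits on the value of correlating demands

Claude

*Autonomous unpublished manuscript*

**Abstract** Outlets with jointly normal demands pool their inventory and may choose how their demands are correlated with one another. For one product, Burer and Dror give explicit correlations that eliminate the expected holding and penalty cost whenever no outlet's standard deviation exceeds the sum of the others. We determine how much of this survives with $n$ outlets and $d$ products, when each outlet has a fixed, possibly singular, covariance matrix. Suppose that, in every linear combination of the products, each outlet's standard deviation is at most $1/\kappa$ times the sum of the others. Relative to independent outlets, the worst-case fraction of cost saved is exactly $\min\{1,\kappa/\sqrt d\}$ when $n$ is unrestricted. It is of order $\kappa^2/n$ when $d$ is unrestricted and $1\le\kappa\le\sqrt{n-1}$. The critical $\kappa$ for zero cost is asymptotic to $\sqrt{\min\{n,d\}}$ as both parameters grow. Finally, with two products the nucleolus is NP-hard to compute, even when the optimal correlations are unique and given.

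**Keywords** Inventory centralization · Joint mixability · Semidefinite programming · Nucleolus

**Mathematics Subject Classification** 90B05 · 90C22 · 91A12 · 60E15

## 1 Introduction

A warehouse needs less safety stock when high demand at some of its outlets coincides with low demand at others. A firm can encourage this, for instance by staggering regional promotions. But a promotion that draws customers to a store moves the demand for many products at once. A schedule that smooths the total demand for one product may therefore be a poor schedule for another.

For a single product with normal demands, the value of such coordination is well understood. Eppen (1979) showed that the expected cost is proportional to the standard deviation of pooled demand, and Hartman and Dror (2003) posed its minimization as a semidefinite program. Building on Shapiro (1982), Burer and Dror (2010) solved this program in closed form and gave the nucleolus of the resulting cost game. The cost vanishes exactly when the standard deviations are *balanced*, meaning that none exceeds the sum of the others.

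With several products, zero cost requires balance in every linear combination of the products. This condition appears in two other literatures. The first concerns correlation matrices. Every null vector of a correlation matrix is balanced (Grone et al. 1990), and every balanced vector is such a null vector (Delorme and Poljak 1993). Barrett and Pierce (2003) study the corresponding question for subspaces. Saunderson et al. (2012) give a sufficient condition, coherence below $1/2$, and also treat block matrices. Their condition yields a guarantee in terms of the number of outlets, but none in terms of the number of products alone.

The second literature concerns *joint mixability*, the existence of random vectors with given marginals and constant sum. Rüschendorf and Uckelmann (2002) give multivariate constructions, and Knott and Smith (2006) study the underlying variance minimization. Wang (2015, Open Problem 6) asks, for identical marginals, when mixability can be inferred from projections. We consider a quantitative form of that question for unequal normal marginals. We do not claim as new the mere fact that balance can be insufficient. Our concern is the size of the failure.

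Our first aim is to find what balance guarantees. We say that an instance has *margin* $\kappa$ if, in every linear combination, the other outlets' standard deviations sum to at least $\kappa$ times that of any one outlet. With $d$ products and arbitrarily many outlets, the worst-case saving over independent demands is exactly the fraction $\min\{1,\kappa/\sqrt d\}$. With $n$ outlets, arbitrarily many products and $1\le\kappa\le\sqrt{n-1}$, it is of order $\kappa^2/n$. Thus every linear combination, taken alone, may be perfectly hedgeable while the best joint arrangement saves almost nothing. We also locate the margin needed for zero cost, exactly in several ranges and asymptotically as $\min\{n,d\}\to\infty$.

Our second aim concerns cost allocation. Chen and Zhang (2009) showed that testing membership in the core of a newsvendor game is NP-hard. Optimized correlations nevertheless give the one-product game a simple nucleolus. We show that this tractability ends at two products, unless P = NP.

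## 2 The multi-product model

Let $U=\{1,\dots,n\}$ be the outlets, with $n\ge2$. The demand of outlet $i$, less its mean, is a normal vector $X_i\in\mathbb R^d$ with fixed covariance $\Sigma_i=A_iA_i^T$. We assume that not all $\Sigma_i$ vanish. Individual outlets or products may have zero variance, so smaller instances are included among larger ones. The notation $\|\cdot\|$ means the Euclidean norm of a vector or the operator norm of a matrix.

Write $X_i=A_iZ_i$ with $Z_i$ standard normal. We choose the covariance matrix $R$ of the jointly normal vector $(Z_1,\dots,Z_n)$ from
$$\mathcal R=\{R\succeq0:\ R_{ii}=I\text{ for all }i\in U\},$$
where $R_{ii}$ is the $i$th diagonal block. Every jointly normal law with the given marginals arises in this way. Indeed, one can take $Z_i=A_i^+X_i+(I-A_i^+A_i)N_i$, where $A_i^+$ is the pseudoinverse and the $N_i$ are additional independent standard normal vectors.

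### 2.1 Costs and margins

Each product is stocked as a separate newsvendor, with holding and penalty costs that do not depend on the coalition. Eppen's constant for each product can be absorbed into its unit of measurement. The cost of $S\subseteq U$ is then
$$c_R(S)=\sum_{k=1}^d \operatorname{sd}\Big(\sum_{i\in S}X_{ik}\Big).$$
With $A=[A_1\ \cdots\ A_n]$, the pooled demand $Y=\sum_iX_i$ has covariance $ARA^T$. Let
$$c^*=\min_{R\in\mathcal R}c_R(U),\qquad c_I=c_I(U).$$
Thus $c_I>0$ is the centralized cost for independent outlets. We call $1-c^*/c_I$ the *saving*.

A *basket* is a vector $x\in\mathbb R^d$. Its standard deviation at outlet $i$ is $\sigma_i(x)=\|A_i^Tx\|$. An instance *has margin* $\kappa>0$ if
$$\kappa\,\sigma_i(x)\le\sum_{j\ne i}\sigma_j(x)\qquad\forall\, i\in U,\ x\in\mathbb R^d. \tag{1}$$
It then has every smaller margin too. Applying the same linear map to all $X_i$ preserves (1). By the triangle inequality, $c^*=0$ implies margin 1.

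Among instances with $n$ outlets and $d$ products, define
$$s(n,d,\kappa)=\inf\{1-c^*/c_I:\ \text{the instance has margin }\kappa\},$$
$$K(n,d)=\sup\{\kappa:\ \text{some instance with margin }\kappa\text{ has }c^*>0\}.$$
An argument $\infty$ means that the corresponding size is finite but unrestricted.

### 2.2 Allocations

For $a\in\mathbb R^n$, put $a(S)=\sum_{i\in S}a_i$. An *allocation* satisfies $a(U)=c_R(U)$. It belongs to the *core* if $a(S)\le c_R(S)$ for all $S$.

The *nucleolus* (Schmeidler 1969) lexicographically maximizes the list of slacks $c_R(S)-a(S)$, sorted in nondecreasing order. As in Burer and Dror, one may admit either all allocations or only nonnegative ones. In both cases the nucleolus is unique, and it lies in the core whenever some admitted allocation does. By uniqueness, it charges interchangeable outlets equally.

### 2.3 Remarks on the assumptions

Correlations between outlets are unrestricted, while correlations within an outlet are data. Further restrictions on $R$ could only reduce the saving in our examples.

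Joint normality is needed for the cost formula, but not for the question of zero cost. Any coupling with constant sum can be replaced by the normal coupling with the same covariance matrix. Hence $c^*=0$ exactly when the $n$ normal distributions are jointly mixable.

## 3 The limits of adjusting correlations

Our point of departure is the one-product result of Shapiro (1982) and Burer and Dror (2010).

**Theorem 3.1** *If $d=1$ and the standard deviations are $\sigma_1\ge\dots\ge\sigma_n$, then $c^*=\max\{0,\sigma_1-\sigma_2-\dots-\sigma_n\}$.*

In particular, $K(n,1)=1$. The next three theorems describe what happens with more products.

**Theorem 3.2** *For every $d\ge1$ and $\kappa>0$,*
$$s(\infty,d,\kappa)=\min\{1,\kappa/\sqrt d\}.$$

**Theorem 3.3** *There is an absolute constant $C$ such that, for $n\ge2$ and $1\le\kappa\le\sqrt{n-1}$,*
$$\frac{\kappa^2}{4n}\le s(n,\infty,\kappa)\le\frac{C\kappa^2}{n}.$$

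**Theorem 3.4** *For $n\ge2$ and $d\ge1$, we have $K(n,d)\le\sqrt{\min\{d,n-1\}}$. Moreover:*

(a) *$K(n,d)=\sqrt d$ if $n\ge d+2^{\lceil\log_2d\rceil}$.*

(b) *$K(n,d)=\sqrt{n-1}$ if $n-1$ is an odd prime power and $d\ge n$.*

(c) *$K(n,d)=(1-o(1))\sqrt{\min\{n,d\}}$ as $\min\{n,d\}\to\infty$.*

(d) *Margin 1 implies $c^*=0$ for all instances of size $(n,d)$ if and only if $d=1$ or $n\le3$.*

We first prove the guarantees and then construct instances that meet them. The construction for Theorem 3.3 is longer and appears in the Appendix.

### 3.1 Savings that can always be achieved

#### 3.1.1 The case of few products

It is convenient to begin with total variance. Since $R=I$ is strictly feasible, semidefinite duality gives
$$v^*:=\min_{R\in\mathcal R}\operatorname{tr}(ARA^T)=\max\{\operatorname{tr}D:\ D\preceq A^TA,\ D\text{ symmetric block diagonal}\}. \tag{2}$$
Let $v_I=\operatorname{tr}(AA^T)$. Note that $v^*=0$ if and only if $c^*=0$.

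**Proposition 3.1** *If an instance has margin $\kappa\le\sqrt d$, then $c^*\le(1-\kappa/\sqrt d)\,c_I$.*

*Proof* Put $\theta=1-\kappa/\sqrt d$. We first show that $v^*\le\theta^2v_I$.

Let $D$ be optimal in (2). Since $A^TA$ has rank at most $d$, the matrix $D$ has $r\le d$ positive eigenvalues $\delta_1,\dots,\delta_r$. Choose corresponding orthonormal eigenvectors $u_1,\dots,u_r$, each supported in a single block. Let $T$ be the sum of the absolute values of the negative eigenvalues.

Fix $\ell\le r$, and let $u_\ell$ be supported in block $i$. The compact convex set
$$\Big\{\sum_{j\ne i}A_jz_j:\ \|z_j\|\le1\text{ for all }j\ne i\Big\}$$
has support function $\sum_{j\ne i}\sigma_j(x)$. Since $x^TAu_\ell\le\sigma_i(x)$, condition (1) shows that it contains $\kappa Au_\ell$. So there is a block vector $z$ with $z_i=0$, $\|z_j\|\le1$ for all $j$, and $Az=\kappa Au_\ell$.

Because $D$ is block diagonal, $u_\ell^TDz=0$ and $z^TDz\ge-T$. Evaluating $D\preceq A^TA$ at $u_\ell-z/\sqrt d$ therefore gives
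$$\delta_\ell-T/d\le\theta^2\|Au_\ell\|^2.$$
Summing and using $r\le d$, we obtain
$$v^*=\sum_\ell\delta_\ell-T\le\sum_\ell(\delta_\ell-T/d)\le\theta^2\sum_\ell\|Au_\ell\|^2\le\theta^2v_I.$$

To pass to costs, let $t_k=\sqrt{(AA^T)_{kk}}$, so that $c_I=\sum_kt_k$. Products with $t_k=0$ contribute nothing and are omitted from the sums below. Multiply the demand for each other product $k$ by $t_k^{-1/2}$. This preserves (1), so the variance bound gives $R\in\mathcal R$ with
$$\sum_k (ARA^T)_{kk}/t_k\le\theta^2c_I.$$
By the Cauchy–Schwarz inequality,
$$c_R(U)\le\Big(\sum_k(ARA^T)_{kk}/t_k\Big)^{1/2}\Big(\sum_kt_k\Big)^{1/2}\le\theta c_I.\qquad\square$$

#### 3.1.2 The case of few outlets

We use Theorem 4.2 of Saunderson et al. (2012): *if the orthogonal projection onto a subspace has all diagonal entries below $1/2$, then the subspace lies in the null space of some correlation matrix.* The second assertion below is a consequence of their result. They also use symmetry to pass from entries to blocks.

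**Proposition 3.2** *If an instance has margin $\kappa$, then*
$$c^*\le\Big(1+\frac{\kappa^2}{n-1}\Big)^{-1/2}c_I.$$
*If $\kappa>\sqrt{n-1}$, then $c^*=0$.*

*Proof* Let $\Pi$ be the orthogonal projection onto the range of $A^T$, and put $\omega=(n-1)/(n-1+\kappa^2)$. For $z=A^Tx$, condition (1) and the Cauchy–Schwarz inequality give
$$\kappa^2\|z_i\|^2\le(n-1)(\|z\|^2-\|z_i\|^2).$$
Thus $\|z_i\|^2\le\omega\|z\|^2$ throughout the range of $\Pi$, which implies $\Pi_{ii}\preceq\omega I$. The matrix
$$R=I-\Pi+\operatorname{Diag}(\Pi_{11},\dots,\Pi_{nn})$$
belongs to $\mathcal R$. Since $A(I-\Pi)=0$, it satisfies $ARA^T\preceq\omega AA^T$. This proves the first assertion.

If $\kappa>\sqrt{n-1}$, then $\omega<1/2$. Let $D$ be optimal in (2). After an orthogonal change of basis within each block, $D$ is diagonal, and the diagonal entries of $\Pi$ are still at most $\omega$. The quoted theorem gives $Q\succeq0$ with unit diagonal and $AQ=0$. Hence
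$$v^*=\operatorname{tr}(DQ)\le\operatorname{tr}(A^TAQ)=0.\qquad\square$$

For three outlets, a classical fact does better. *A symmetric real matrix polynomial in one variable that is positive semidefinite on $\mathbb R$ equals $Q(t)Q(t)^T$ for some real rectangular matrix polynomial $Q$* (Choi et al. 1980; see Hanselka and Sinn 2019, Corollary 2.8). Guéant (2026) proves a result of the same kind as the next one for convex order between a normal law and a mixture of two centered normal laws.

**Proposition 3.3** *If $n\le3$ and the instance has margin 1, then $c^*=0$.*

*Proof* Add an outlet with zero variance if necessary, so that $n=3$. The triangle inequalities (1) give
$$|\sigma_3(x)^2-\sigma_1(x)^2-\sigma_2(x)^2|\le2\sigma_1(x)\sigma_2(x).$$
Hence $\Sigma_1+t(\Sigma_3-\Sigma_1-\Sigma_2)+t^2\Sigma_2\succeq0$ for all real $t$. Factor this polynomial as $Q(t)Q(t)^T$. Its diagonal entries have degree at most two, so $Q(t)=Q_0+tQ_1$. For a standard normal vector $Z$, the vectors $Q_0Z$, $Q_1Z$ and $-(Q_0+Q_1)Z$ have covariances $\Sigma_1,\Sigma_2,\Sigma_3$ and sum to zero. □

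### 3.2 Instances with a large remaining cost

Both constructions in this subsection use the following estimate.

**Lemma 3.1** *Suppose the pooled demand is $Y=Z+W$, where $Z$ and $W$ are centered, each of the $d$ components of $Z$ has variance 1, and $E\|W\|^2\le\beta^2$. Then $c_R(U)\ge d-\beta\sqrt d$.*

*Proof* Two applications of the Cauchy–Schwarz inequality give
$$\sum_k\operatorname{sd}(Y_k)\ge E[Z^TY]=d+E[Z^TW]\ge d-\beta\sqrt d.\qquad\square$$

**Proposition 3.4** *Let $0<\kappa<\sqrt d$, and let $h\ge d$ be a power of two. There is an instance with $d$ products, $d+h$ outlets and margin $\kappa$ for which*
$$c^*=d-\kappa\sqrt d,\qquad c_I=d\sqrt{1+\kappa^2/h}.$$

*Proof* Let $H$ consist of $d$ rows of a Hadamard matrix of order $h$. Its entries are $\pm1$, and $HH^T=hI$. Denote its columns by $g_1,\dots,g_h$. Give one column of
$$A=[\,I_d\ \ (\kappa/h)H\,]$$
to each outlet.

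The first $d$ outlets have $\sigma_k(x)=|x_k|$, and the others have $\sigma_{d+l}(x)=(\kappa/h)|g_l^Tx|$. From $hx=HH^Tx$ and $\kappa^2\le h$, respectively, we get
$$\kappa|x_k|\le\sum_l\sigma_{d+l}(x),\qquad \kappa\,\sigma_{d+l}(x)\le\sum_k|x_k|.$$
So (1) holds.

The pooled demand is $Z+(\kappa/h)HZ'$, where all components of $Z\in\mathbb R^d$ and $Z'\in\mathbb R^h$ have variance 1. Under every coupling,
$$E\|(\kappa/h)HZ'\|^2\le(\kappa^2/h)\,E\|Z'\|^2=\kappa^2.$$
Lemma 3.1 gives $c^*\ge d-\kappa\sqrt d$. Equality holds when $Z$ has independent components and $Z'=-H^TZ/\sqrt d$. The formula for $c_I$ follows from $AA^T=(1+\kappa^2/h)I$. □

In this instance, some outlets create the risk and others hedge it. To economize on outlets, we next let each one play both roles.

**Proposition 3.5** *Let $n-1$ be an odd prime power, and let $0<\rho<1$. There is an instance with $n$ outlets, $n$ products, margin $\rho\sqrt{n-1}$ and $c^*\ge(1-\rho)n$.*

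*Proof* Paley's (1933) construction of conference matrices gives an orthogonal matrix $O$ of order $n$ with zero diagonal and all other entries $\pm(n-1)^{-1/2}$. Let $A_i=[\,e_i\ \ \rho Oe_i\,]$, where $e_i$ is the $i$th coordinate vector.

For a basket $x$, put $y=O^Tx$, so that $\sigma_i(x)=\|(x_i,\rho y_i)\|$. Since also $x=Oy$,
$$\sqrt{n-1}\,|x_i|\le\sum_{j\ne i}|y_j|,\qquad \sqrt{n-1}\,|y_i|\le\sum_{j\ne i}|x_j|.$$
The triangle inequality in $\mathbb R^2$ now yields
$$\rho\sqrt{n-1}\,\sigma_i(x)\le\rho\sqrt{n-1}\,\|(x_i,y_i)\|\le\rho\sum_{j\ne i}\|(x_j,y_j)\|\le\sum_{j\ne i}\sigma_j(x).$$
The pooled demand is $Z+\rho OZ'$, where all components of $Z$ and $Z'$ have variance 1. Apply Lemma 3.1 with $\beta=\rho\sqrt n$. □

*Proof of Theorem 3.2* Proposition 3.1, applied with margin $\min\{\kappa,\sqrt d\}$, shows that the saving is at least $\min\{1,\kappa/\sqrt d\}$. For $\kappa<\sqrt d$, the saving in Proposition 3.4 tends to $\kappa/\sqrt d$ as $h\to\infty$. □

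*Proof of Theorem 3.4* Propositions 3.1 and 3.2 give the upper bound. Part (a) follows from Proposition 3.4 as $\kappa\uparrow\sqrt d$, and part (b) from Proposition 3.5 as $\rho\uparrow1$.

For (c), let $p$ be the largest odd prime below $\min\{n,d\}$. Then $K(n,d)\ge K(p+1,p+1)=\sqrt p$, and $p/\min\{n,d\}\to1$ by the prime number theorem.

For (d), sufficiency follows from Theorem 3.1 and Proposition 3.3. If $n\ge4$ and $d\ge2$, part (a) gives $K(n,d)\ge K(4,2)=\sqrt2$. □

### 3.3 An example

Take $d=h=2$ and $\kappa=1$ in Proposition 3.4, and multiply all demands by 10.

| Outlet | sd of product 1 | sd of product 2 | Correlation of the products |
|---|---|---|---|
| 1 | 10 | 0 | n/a |
| 2 | 0 | 10 | n/a |
| 3 | 5 | 5 | $+1$ |
| 4 | 5 | 5 | $-1$ |

For either product alone, Theorem 3.1 gives zero cost. To achieve it, product 1 needs outlets 3 and 4 to have equal deviations in that product. Their deviations in product 2 then cancel each other and leave outlet 2 unhedged. The true optimum is $c^*=20-10\sqrt2\approx5.86$, against $c_I\approx24.49$. By Theorem 3.4(d), no example of this kind has fewer outlets or fewer products.

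### 3.4 Comments for managers

An assessment made one product at a time can greatly overstate the value of coordination, and checking every basket does not remove the error. With 100 products, all of these checks can predict zero cost while the attainable saving is arbitrarily close to 10%.

On the positive side, a margin of $\sqrt d$ always permits zero cost, however many outlets there are. Correlations achieving the guarantee of Proposition 3.1 can be found by rescaling the products and solving the single semidefinite program (2).

## 4 Fair allocations with two products

For one product, the nucleolus at the optimum charges any positive cost entirely to the outlet with the largest standard deviation (Burer and Dror 2010, Theorem 4.1). The next theorem rules out an efficiently computable formula for two products, unless P = NP.

**Theorem 4.1** *For two-product instances with rational, possibly singular, covariance matrices encoded in binary, computing the nucleolus under optimal correlations is NP-hard. This holds for both unrestricted and nonnegative allocations, even when the optimal joint distribution is unique and given.*

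*Proof* We reduce from PARTITION (Karp 1972). Given positive integers $b_3,\dots,b_n$ with even sum $2B$, the question is whether some subset sums to $B$. Put $\varepsilon=1/(4n)$ and
$$w=(-B,-B,b_3,\dots,b_n),\qquad u=(1,-\varepsilon,\dots,-\varepsilon),\qquad\Delta=u(U)>0.$$
Let $X_i=\tfrac12(w_i+u_i,\ w_i-u_i)^TZ_i$, with $Z_i$ a scalar.

The difference of the two pooled demands is $\sum_iu_iZ_i$. Therefore
$$c_R(U)\ge\operatorname{sd}\Big(\sum_iu_iZ_i\Big)\ge1-\varepsilon\sum_{i>1}R_{1i}\ge\Delta.$$
Equality requires $Z_i=Z_1$ for every $i$. Under this coupling, the costs are
$$c(S)=\max\{|w(S)|,|u(S)|\}.$$
Since $w(U)=0$, we have $c(U)=\Delta$, so this coupling is the unique optimum. The nonnegative allocation $\Delta e_1$ is in the core, because $u(S)\ge\Delta$ whenever $1\in S$. Hence either version of the nucleolus, denoted by $a$, is in the core.

Suppose no partition exists. Then $w(S)$ is a nonzero integer for every nonempty proper $S$, while $|u(S)|\le1$. Thus $c(S)=|w(S)|$ for these sets. Outlets 1 and 2 are interchangeable, and $a_1=a_2$.

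Suppose instead that $T,T'$ partition $\{3,\dots,n\}$ into sets of sum $B$. Then $c(T\cup\{2\})+c(T'\cup\{2\})=n\varepsilon$, and the core inequalities give
$$a_1-a_2=\Delta-a(T\cup\{2\})-a(T'\cup\{2\})\ge\Delta-n\varepsilon>\tfrac12.$$
So the nucleolus decides the PARTITION instance. □

The proof applies to every rule that selects a core allocation and treats interchangeable outlets equally.

## 5 Summary

Balance characterizes zero cost only for one product or at most three outlets. For instances of margin $\kappa$, the worst-case saving is exactly $\min\{1,\kappa/\sqrt d\}$ when only the number of products is bounded. It is of order $\kappa^2/n$, for $1\le\kappa\le\sqrt{n-1}$, when only the number of outlets is bounded. The nucleolus at the optimum becomes NP-hard with the second product.

Some questions remain. We have not determined $K(n,d)$ exactly for every pair, or the best constants in Theorem 3.3. Also, the construction for that theorem uses a very large number of products. It would be interesting to know the order of $s(n,d,\kappa)$ when both sizes are bounded.

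## Appendix: Proof of Theorem 3.3

The lower bound follows from Proposition 3.2 and the inequality $1-(1+t)^{-1/2}\ge t/4$ for $0\le t\le1$.

For the upper bound, we construct two kinds of outlets. Those of the first kind carry most of the variance. Those of the second kind act in a subspace of relative dimension $O(\kappa^2/n)$. They can concentrate a large standard deviation on any one basket in that subspace, although their total variance is small under every coupling.

We use a theorem of Kashin (1977). *There is an absolute constant $\gamma\in(0,1]$ such that, for every $q$, some $2q\times q$ matrix $J$ satisfies $J^TJ=I$ and $\|Jv\|_1\ge\gamma\sqrt{2q}\,\|v\|$ for all $v$.* If $m$ divides $2q$, split the rows of $J$ into $m$ equal blocks $J_1,\dots,J_m$. The Cauchy–Schwarz inequality in each block gives
$$\sum_{l=1}^m\|J_lv\|\ge\gamma\sqrt m\,\|v\|,\qquad\text{while}\quad\|J_lv\|\le\|v\|. \tag{3}$$

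We also need two lemmas, proved in Sects. A.1 and A.2.

**Lemma A.1** *Let $2\le k\le m$ be powers of two. For some multiple $q$ of $m$, there are $(q/k)\times q$ matrices $G_1,\dots,G_m$ with*
$$G_iG_i^T=I,\qquad\sum_iG_i^TG_i=\frac mk I,\qquad\|G_iG_j^T\|\le k^{-1/2}\quad(i\ne j).$$

**Lemma A.2** *If an instance with at most $n$ outlets has margin $\kappa$ and $v^*>0$, then $s(n,\infty,\kappa)\le1-\sqrt{v^*/v_I}$.*

*Proof of the upper bound* Take $C=56/\gamma^2$. We may assume $C\kappa^2<n$, since a saving never exceeds 1. Choose powers of two $m$ and $k$ with
$$n/4<m\le n/2,\qquad\kappa^2<k\le2\kappa^2.$$
Then $\kappa^2<\gamma^2m/14$. Consequently $2\le k\le m$ and $\kappa+1\le2\kappa\le\gamma\sqrt m$.

Take $q$ and the $G_i$ from Lemma A.1, and $J$ as in (3). Put $M=mq/k$ and
$$F=\sqrt{\frac km}\begin{pmatrix}G_1\\ \vdots\\ G_m\end{pmatrix},\qquad L=\begin{pmatrix}I_M\\F^T\end{pmatrix},\qquad A=L\,[\,I_M\ \ \gamma^{-1}FJ^T\,].$$
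Note that $F^TF=I_q$. Divide the first $M$ columns of $A$ into equal consecutive blocks for outlets $1,\dots,m$. Divide the last $2q$ columns in the same way among outlets $m+1,\dots,2m$.

We first check the margin. For a basket $x$, write $L^Tx=y=(y_1,\dots,y_m)$ and $v=F^Ty$. For $1\le i,l\le m$,
$$\sigma_i(x)=\|y_i\|,\qquad\sigma_{m+l}(x)=\|J_lv\|/\gamma.$$
By (3),
$$(\kappa+1)\,\sigma_{m+l}(x)\le\sqrt m\,\|v\|\le\sum_{j=m+1}^{2m}\sigma_j(x), \tag{4}$$
which is (1) for outlet $m+l$. For $i\le m$, we have
$$\sqrt m\,G_iv=\sqrt k\Big(y_i+\sum_{j\le m,\ j\ne i}G_iG_j^Ty_j\Big).$$
Lemma A.1 and (4) therefore give
$$\kappa\|y_i\|\le\sqrt k\,\|y_i\|\le\sqrt m\,\|v\|+\sum_{j\le m,\ j\ne i}\|y_j\|\le\sum_{j\ne i}\sigma_j(x).$$

We now bound the variance. The pooled demand is $Y=L(Z+FW)$ with $W=J^TZ'/\gamma$, where all components of $Z\in\mathbb R^M$ and $Z'\in\mathbb R^{2q}$ have variance 1. Expanding the squares gives
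$$\|Y\|^2=\|Z+FW\|^2+\|F^TZ+W\|^2=\|Z\|^2+\|F^TZ+2W\|^2-2\|W\|^2.$$
Under every coupling, $E\|Z\|^2=M$ and $E\|W\|^2\le2q/\gamma^2$. Under independence, $E\|F^TZ\|^2=q$, $E\|W\|^2=q/\gamma^2$, and the cross terms vanish. Hence
$$v^*\ge M-4q/\gamma^2,\qquad v_I=M+q+2q/\gamma^2\le M+3q/\gamma^2.$$
Put $\eta=q/(\gamma^2M)=k/(\gamma^2m)$. Then $7\eta\le C\kappa^2/n<1$, so $v^*>0$ and
$$\sqrt{\frac{v^*}{v_I}}\ge\frac{v^*}{v_I}\ge\frac{1-4\eta}{1+3\eta}\ge1-7\eta\ge1-\frac{C\kappa^2}n.$$
Lemma A.2 completes the proof. □

### A.1 Proof of Lemma A.1

We use the classical connection between anticommuting matrices and isoclinic subspaces (see Lemmens and Seidel 1973). For $a=1,\dots,m/k$, define
$$\Gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(m-a)}.$$
These matrices have order $2^m$. They are symmetric and traceless, they square to $I$, and they anticommute in pairs.

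Each $p=(I\pm\Gamma_a)/2$ is thus an orthogonal projection of half the full rank. For $b\ne a$ we have $p\Gamma_bp=0$, and so $pp'p=p/2$ for $p'=(I\pm\Gamma_b)/2$.

Write $k=2^t$ and put $q=2^{mt}$, which is a multiple of $m$. For each $a$ and each $\epsilon\in\{\pm1\}^t$, form
$$P_{a,\epsilon}=\bigotimes_{\nu=1}^t\frac{I+\epsilon_\nu\Gamma_a}{2}.$$
This gives $m$ orthogonal projections of rank $q/k$. Those with the same $a$ are mutually orthogonal and sum to $I$. Two with different values of $a$ satisfy $PP'P=P/k$, so $\|PP'\|=k^{-1/2}$. Let the rows of $G_i$ be an orthonormal basis for the range of the $i$th projection. The three required properties follow. □

### A.2 Proof of Lemma A.2

Replace the demand vector of each outlet by $N$ independent copies of it. For a basket $x=(x^1,\dots,x^N)$, the standard deviation at outlet $i$ is $(\sum_a\sigma_i(x^a)^2)^{1/2}$. The triangle inequality in $\mathbb R^N$ shows that margin $\kappa$ is preserved.

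Let $V$ be the covariance of the enlarged pooled demand under an arbitrary coupling. Then
$$\operatorname{tr}V\ge Nv^*,\qquad\|V\|\le\lambda:=\Big(\sum_i\|A_i\|\Big)^2.$$
The first bound holds copy by copy. The second follows from the triangle inequality for standard deviations.

Next, replace the $Nd$ products by $2^{Nd}$ new ones, indexed by $g\in\{\pm1\}^{Nd}$. At each outlet, the centered demand for product $g$ is $2^{-Nd}$ times the inner product of $g$ with the enlarged demand vector. This is a common injective linear map, so it preserves the margin and the available couplings. The centralized cost becomes $E_g\sqrt{g^TVg}$, with $g$ uniform. For independent outlets, Jensen's inequality bounds it by $\sqrt{Nv_I}$.

For an arbitrary coupling, $\tau=g^TVg/\operatorname{tr}V$ has mean 1 and variance
$$\frac{2\sum_{a\ne b}V_{ab}^2}{(\operatorname{tr}V)^2}\le\frac{2\lambda}{\operatorname{tr}V}.$$
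Moreover $\sqrt\tau\ge(3\tau-\tau^2)/2$, because twice the difference is $\sqrt\tau(\sqrt\tau-1)^2(\sqrt\tau+2)$. Taking expectations gives
$$E_g\sqrt{g^TVg}\ge\sqrt{\operatorname{tr}V}-\frac{\lambda}{\sqrt{\operatorname{tr}V}}\ge\sqrt{Nv^*}-\frac\lambda{\sqrt{Nv^*}}.$$
Divide by $\sqrt{Nv_I}$ and let $N\to\infty$. □

## References

Barrett W, Pierce S (2003) Null spaces of correlation matrices. Linear Algebra Appl 368:129–157

Burer S, Dror M (2010) Newsvendor games: convex optimization of centralized inventory operations. Top, doi:10.1007/s11750-010-0160-x

Chen X, Zhang J (2009) A stochastic programming duality approach to inventory centralization games. Oper Res 57:840–851

Choi MD, Lam TY, Reznick B (1980) Real zeros of positive semidefinite forms I. Math Z 171:1–26

Delorme C, Poljak S (1993) Combinatorial properties and the complexity of a max-cut approximation. Eur J Comb 14:313–333

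Eppen G (1979) Effects of centralization on expected costs in a multi-location newsboy problem. Manag Sci 25:498–501

Grone R, Pierce S, Watkins W (1990) Extremal correlation matrices. Linear Algebra Appl 134:63–70

Guéant O (2026) Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures. arXiv:2610.07404

Hanselka C, Sinn R (2019) Positive semidefinite univariate matrix polynomials. Math Z 292:83–101; arXiv:1707.08261

Hartman BC, Dror M (2003) Optimizing centralized inventory operations in a cooperative game theory setting. IIE Trans 35:243–257

Karp RM (1972) Reducibility among combinatorial problems. In: Complexity of computer computations. Plenum, New York, pp 85–103

Kashin BS (1977) Diameters of some finite-dimensional sets and classes of smooth functions. Izv Akad Nauk SSSR Ser Mat 41:334–351

Knott M, Smith C (2006) Choosing joint distributions so that the variance of the sum is small. J Multivar Anal 97:1757–1765

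Lemmens PWH, Seidel JJ (1973) Equi-isoclinic subspaces of Euclidean spaces. Indag Math 35:98–107

Paley REAC (1933) On orthogonal matrices. J Math Phys 12:311–320

Rüschendorf L, Uckelmann L (2002) Variance minimization and random variables with constant sum. In: Distributions with given marginals and statistical modelling. Kluwer, Dordrecht, pp 211–222

Saunderson J, Chandrasekaran V, Parrilo PA, Willsky AS (2012) Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. SIAM J Matrix Anal Appl 33:1395–1416; arXiv:1204.1220

Schmeidler D (1969) The nucleolus of a characteristic function game. SIAM J Appl Math 17:1163–1170

Shapiro A (1982) Weighted minimum trace factor analysis. Psychometrika 47:243–264

Wang R (2015) Current open questions in complete mixability. Probab Surv 12:13–32; arXiv:1411.6190
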